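\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Pl}{\mathrm{M}_{\mathrm{Pl}}^{(n)}}

\title{Pausing times and the order of monotonicity of the logarithmic energy\\
of dynamical limit shapes for random Young diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restriction-induction walk on Young diagrams, started from a concentrated ensemble, has a limit shape that evolves in macroscopic time. Hora asked whether its logarithmic energy decreases. We identify the energy with the macroscopic relative entropy of the walk and study how many of its time derivatives alternate in sign. If the pausing time has a finite mean, the first three derivatives alternate for every initial shape, and we find the optimal uniform rate of decay. Three cannot be improved: when the initial shape is a rectangular diagram (a finite staircase), the fourth derivative tends to $-\infty$ each time a flat side disappears. For a one-sided stable pausing time of exponent $\alpha$, the entropy is completely monotone for all initial shapes if and only if $\alpha\leqq 1/2$. For each rectangular initial shape and $\alpha>1/2$, the signs alternate only up to a finite order, which is asymptotic to $6\pi^{-2}(2\alpha-1)^{-2}|\log(2\alpha-1)|$ as $\alpha\downarrow 1/2$.
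\end{abstract}

\section{Introduction}

Logan--Shepp \cite{LoSh77} and Vershik--Kerov \cite{VeKe77} found the limit shape of the Plancherel ensemble by minimizing a logarithmic energy. Let $\mathbb{Y}_n$ be the set of Young diagrams with $n$ boxes, with the Plancherel measure $\Pl(\{\lambda\})=(\dim\lambda)^2/n!$. Write $\mathbb{D}_1$ for the set of $1$-Lipschitz functions $\omega$ on $\mathbb{R}$ such that $\omega(x)=|x|$ for large $|x|$ and $\int(\omega(x)-|x|)dx=2$. The rescaled profile $[\lambda]^{\sqrt n}(x)=\lambda(\sqrt n x)/\sqrt n$ of $\lambda\in\mathbb{Y}_n$ belongs to $\mathbb{D}_1$. It is an example of a \emph{rectangular} diagram, that is, one whose graph consists of finitely many pieces of slope $\pm1$. The logarithmic energy is
\begin{equation}\label{eq:theta}
\Theta(\omega)=1+\frac12\iint_{\{x>y\}}\bigl(1-\omega'(x)\bigr)\bigl(1+\omega'(y)\bigr)\log(x-y)\,dxdy .
\end{equation}
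It is nonnegative on $\mathbb{D}_1$ and vanishes only at the limit shape $\varOmega$ (see \cite{Ke03}). A diagram $\omega\in\mathbb{D}_1$ is encoded by its transition measure $\m_\omega$, which has compact support, mean $0$ and variance $1$ (see Appendix). We denote free cumulants by $R_k$. The measure $\m_\varOmega$ is the standard semicircle distribution.

A dynamical version was developed by Hora \cite{Ho15,Ho19}. One step of the Res-Ind chain $(Z^{(n)}_j)$ on $\mathbb{Y}_n$ removes a box, $\lambda\to\nu$, with probability $\dim\nu/\dim\lambda$, and then adds a box, $\nu\to\mu$, with probability $\dim\mu/(n\dim\nu)$. Take i.i.d.\ pausing times $\tau_1,\tau_2,\dots>0$ independent of the chain, and let $\mathcal{N}_s=\max\{j\,|\,\tau_1+\dots+\tau_j\leqq s\}$. Let $M^{(n)}_s$ be the distribution of $Z^{(n)}_{\mathcal{N}_s}$. A sequence of probabilities on $\mathbb{Y}_n$ \emph{admits concentration} at $\omega$ if the expectation of every product of moments of $\m_{[\lambda]^{\sqrt n}}$ tends to the same product for $\m_\omega$.

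Given $\omega_0\in\mathbb{D}_1$, define $\omega_t\in\mathbb{D}_1$ by
\begin{equation}\label{eq:flow}
R_{k+1}(\m_{\omega_t})=e^{-kt}R_{k+1}(\m_{\omega_0}),\qquad k\geqq2,\quad t\geqq 0 .
\end{equation}
Thus $\m_{\omega_t}$ is the free convolution of a free compression of $\m_{\omega_0}$ with a semicircle distribution. Suppose that $M_0^{(n)}$ admits concentration at $\omega_0$. If $\tau_1$ has mean $m$ and its characteristic function meets an integrability condition, then $M^{(n)}_{tn}$ admits concentration at $\omega_{t/m}$ \cite[Theorem~1.4]{Ho19}. If $\tau_1$ is stable of exponent $\alpha\in(0,1)$, the proper time scale is $n^{1/\alpha}$, and concentration is lost unless $\omega_0=\varOmega$ \cite[Theorem~1.5]{Ho19}.

The closing Remark of \cite{Ho19} asks whether
\[
F(t)=\Theta(\omega_t)
\]
decreases, at least for large $t$. The model has since been carried over to spin representations \cite{Ho23} and wreath products \cite{Ho25}, but we know of no published answer. We show that the answer is affirmative, and we determine how far it extends to higher derivatives under each of the two kinds of pausing time.

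The question makes sense even when concentration is lost, because the energy is a relative entropy. Set $H(M\,|\,M')=\sum_\lambda M(\{\lambda\})\log\bigl(M(\{\lambda\})/M'(\{\lambda\})\bigr)$. Let $\tau^{(\alpha)}$ be the stable variable with $\mathbb{E}[e^{-p\tau^{(\alpha)}}]=e^{-p^\alpha}$. This differs from the normalization in \cite{Ho19} only in the unit of time.

\begin{proposition}\label{prop:entropy}
Assume that $M_0^{(n)}$ admits concentration at $\omega_0$, and let $t>0$. If $\tau_1$ has a finite mean $m$, then $n^{-1}H(M^{(n)}_{tn}\,|\,\Pl)\to F(t/m)$. If $\tau_1$ is distributed as $\tau^{(\alpha)}$, then
\begin{equation}\label{eq:Falpha}
\lim_{n\to\infty}\frac1n H\bigl(M^{(n)}_{tn^{1/\alpha}}\,\big|\,\Pl\bigr)
=F_\alpha(t):=\mathbb{E}\Bigl[F\bigl((t/\tau^{(\alpha)})^\alpha\bigr)\Bigr].
\end{equation}
\end{proposition}

\begin{definition}
For a nonnegative continuous function $f$ on $(0,\infty)$, the order of monotonicity $\ord f$ is the supremum of the integers $N$ such that $(-1)^kf^{(k)}\geqq0$ holds in the sense of distributions for all $0\leqq k\leqq N$.
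\end{definition}

Complete monotonicity means $\ord f=\infty$. Our first theorem concerns pausing times with a finite mean.

\begin{theorem}\label{th:mean}
{\rm (1)} For every $\omega_0\in\mathbb{D}_1$ we have, as distributions on $(0,\infty)$,
\begin{equation}\label{eq:chain}
0\leqq F\leqq -F'\leqq F''\leqq -F''' .
\end{equation}

{\rm (2)} For every $t>0$, the supremum of $\Theta(\omega_t)/\Theta(\omega_0)$ over $\omega_0\in\mathbb{D}_1\setminus\{\varOmega\}$ is $e^{-t}$.

{\rm (3)} Let $\omega_0$ be rectangular. Then $F$ is $C^3$ on $(0,\infty)$, and $C^\infty$ outside a finite nonempty set of times. At each time $t_*$ of this set,
\[
F^{(4)}(t)=-C\log\frac1{|t-t_*|}+O(1)\qquad(t\to t_*)
\]
for some $C>0$. Consequently $\ord F=3$.
\end{theorem}

The exceptional times are those at which a bounded side of $\omega_0$ ceases to survive as a flat piece of $\omega_t$. Averaging over a stable clock smooths these singularities. Our main result says how much monotonicity is gained.

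\begin{theorem}\label{th:stable}
{\rm (1)} If $0<\alpha\leqq1/2$, then $F_\alpha$ is completely monotone for every $\omega_0\in\mathbb{D}_1$.

{\rm (2)} Fix a rectangular $\omega_0$. Then $\ord F_\alpha$ is finite for every $\alpha\in(1/2,1)$, equals $3$ for $\alpha$ close enough to $1$, and satisfies
\begin{equation}\label{eq:main}
\ord F_\alpha\ \sim\ \frac{6}{\pi^2}\,\frac{|\log(2\alpha-1)|}{(2\alpha-1)^2}\qquad\text{as}\quad\alpha\downarrow\frac12 .
\end{equation}

{\rm (3)} For every $\omega_0\in\mathbb{D}_1$ and $\alpha\in(0,1)$ we have $\ord F_\alpha\geqq3$. As $\alpha\downarrow1/2$, $\ord F_\alpha$ is at least $1/3-o(1)$ times the right hand side of \eqref{eq:main}, uniformly in $\omega_0$.
\end{theorem}

The constant in \eqref{eq:main} is the same for all rectangular diagrams. The threshold $1/2$ cannot be seen in the averaged free cumulants of \cite[Theorem~1.5]{Ho19}, which are constant multiples of completely monotone functions for every $\alpha$.

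Once Proposition~\ref{prop:entropy} is known, the mere decrease of $F$ also follows from the $H$-theorem for Markov chains. For the higher derivatives, the closest analogue is the entropy along the heat flow on $\mathbb{R}$. There the signs alternate up to order four by Cheng--Geng \cite{ChGe15}, and Gu--Sellke \cite{GuSe26} gave a computer-verified counterexample at order five. Voiculescu's free entropy, a different functional, is monotone under normalized free compression by Shlyakhtenko--Tao \cite{ShTa20}. Our parametrization of $\omega_t$ rests on a lemma of Biane \cite{Bi97} and is an instance of the method of complex characteristics, as in \cite{KeOk07}. The deduction of Theorem~\ref{th:stable}~(1) from convexity uses only classical facts from \cite{Fe71}.

In Section~2 we derive the theorems from three propositions. These contain the computations and are proved in Section~3. The classical results we quote are collected in the Appendix.

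\section{Proofs of Theorems}

We first recall how $\Theta$ is expressed through hook lengths. For $\omega\in\mathbb{D}_1$, let $(p,q)$ be a uniform point of the region $\{p,q\geqq0,\ p+q<\omega(p-q)\}$, which has area $1$. Write $P_\omega$ and $E_\omega$ for probability and expectation. The content $x=p-q$ has density $\sigma_\omega(x)=(\omega(x)-|x|)/2$. The arm and the leg are the distances from $(p,q)$ to the boundary in the directions of increasing $p$ and $q$, and their sum is the hook length $h$. The contents $x_+>x_-$ of the two ends of the hook have joint density $\frac14(1-\omega'(x_+))(1+\omega'(x_-))$, and $h=x_+-x_-$. Hence
\begin{equation}\label{eq:hook}
\Theta(\omega)=1+2E_\omega[\log h].
\end{equation}
Expanding the Markov transform \eqref{eq:markov} at infinity gives, with $R_k=R_k(\m_\omega)$,
\begin{equation}\label{eq:content}
(j+1)E_\omega[x^j]=R_{j+2}+\sum_{l\geqq2}\ \sum_{\substack{k_1+\dots+k_l=j+2\\ k_i\geqq 2}}c_{k_1\dots k_l}R_{k_1}\cdots R_{k_l}
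\end{equation}
with universal coefficients. For example, $3E_\omega[x^2]=R_4+3/2$.

\begin{lemma}\label{lem:hook}
For $\omega\in\mathbb{D}_1$ and $r>0$,
\[
P_\omega(h\leqq r)\leqq2r,\qquad P_\omega(h>r)\geqq P_\omega(x>r),\qquad E_\omega[h^2]\leqq4+2E_\omega[x^2].
\]
Moreover, $\Theta$ is continuous on $\mathbb{D}_1$ under convergence of all moments of $\m_\omega$.
\end{lemma}
\textbf{Proof} \
The region contains the rectangle spanned by the origin and $(p,q)$, so $pq\leqq1$. In particular $p\leqq1$ or $q\leqq1$. The points with $q\leqq1$ and arm at most $r$ have area at most $r$, and so do those with $p\leqq1$ and leg at most $r$. This proves the first bound. Reflecting each row shows that the arm has the distribution of $p$, and likewise the leg has that of $q$. The other two bounds follow from $p\geqq x$ and $p^2+q^2\leqq x^2+2$.

If the moments converge along a sequence, then $\sigma_\omega$ converges weakly by \eqref{eq:content}. The uniformly bounded functions $\omega'$ then converge weakly$^*$, so $(x_+,x_-)$ converges in distribution. The first and third bounds make $\log h$ uniformly integrable.
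\hfill$\blacksquare$

\medskip

In particular, $F$ is continuous on $[0,\infty)$ and tends to $\Theta(\varOmega)=0$ at infinity.

\begin{proposition}\label{prop:third}
Let $\omega_0$ be rectangular. Then $F$ is $C^3$ on $(0,\infty)$, and $I=-F'$ satisfies $I''+I'\geqq0$.
\end{proposition}

\begin{proposition}\label{prop:sing}
Let $\omega_0$ be rectangular. Then $I$ is $C^\infty$ outside a finite nonempty set $\{t_j\}\subset(0,\infty)$, and the following hold.

{\rm (i)} For each $j$ and $K\in\mathbb{N}$ there is a polynomial $P$ with $P(0)<0$ such that $I(t_j+\epsilon)-\epsilon^3P(\epsilon)\log|\epsilon|$ is $C^K$ near $\epsilon=0$.

{\rm (ii)} For small $t>0$, $I(t)=A(\sqrt t)\log(1/t)+B(\sqrt t)$, where $A$ and $B$ are $C^\infty$ up to $0$ and $A(0)=2$.

{\rm (iii)} For large $t$, $I(t)=D(e^{-t})$, where $D$ is $C^\infty$ up to $0$ and $D(0)=0$.
\end{proposition}

The last proposition does not involve diagrams. We write $\widetilde f(s)=\int_0^\infty t^{s-1}f(t)dt$ for the Mellin transform.

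\begin{proposition}\label{prop:mellin}
Let $I$ be a nonnegative, nonincreasing and convex function on $(0,\infty)$ such that $\widetilde I(s)$ converges for $\re s>0$. Assume that $\widetilde I$ continues meromorphically to $\re s>-1/2$, that its only pole is at $0$, and that the leading Laurent coefficient there is positive. Assume also that, locally uniformly in $\re s$,
\begin{equation}\label{eq:decay}
\widetilde I(s)=y^{-d-1}\Bigl\{\sum_jA_jt_j^{\,s}+O(y^{-1})\Bigr\}\qquad(y=\im s\to+\infty),
\end{equation}
where $d\geqq1$, the sum is finite and nonempty, the $t_j>0$ are distinct, and $A_j\in\mathbb{C}\setminus\{0\}$. Set $F(t)=\int_t^\infty I$ and define $F_\alpha$ by the expectation in \eqref{eq:Falpha}. Then $\ord F_\alpha<\infty$ for every $\alpha\in(1/2,1)$, and
\[
\ord F_\alpha\ \sim\ \frac{d}{2\pi^2}\,\frac{\log(1/\delta)}{\delta^2}\qquad\text{as}\quad\delta=\alpha-\frac12\downarrow0 .
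\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:entropy}}

The hook formula reads $-\log\Pl(\{\lambda\})=2\sum_\square\log h_\square-\log n!$. On a box of hook length $k$, the logarithm of the unscaled continuous hook length has average $\log k+O(k^{-2})$. As in Lemma~\ref{lem:hook}, at most $2k\sqrt n$ boxes have $h_\square\leqq k$. So \eqref{eq:hook} gives the classical estimate
\[
-\log\Pl(\{\lambda\})=n\Theta([\lambda]^{\sqrt n})+O(\sqrt n),
\]
uniformly in $\lambda$. Since $\log|\mathbb{Y}_n|=O(\sqrt n)$, we obtain, uniformly in the probability $M$,
\begin{equation}\label{eq:Hn}
n^{-1}H(M\,|\,\Pl)=\mathbb{E}_M\bigl[\Theta([\lambda]^{\sqrt n})\bigr]+O(n^{-1/2}).
\end{equation}

Let $\rho$ be a partition with $l(\rho)$ parts, none equal to $1$. Let $\widetilde\chi^\lambda_\rho$ be the normalized irreducible character at the cycle type $(\rho,1^{n-|\rho|})$. Biane's criterion (\cite{Bi01}, \cite[Proposition~1.3]{Ho19}) says that concentration at $\omega$ is equivalent to
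\[
n^{(|\rho|-l(\rho))/2}\,\mathbb{E}[\widetilde\chi^\lambda_\rho]\longrightarrow\prod_iR_{\rho_i+1}(\m_\omega)\qquad\text{for all such }\rho .
\]
One step of the chain multiplies $\mathbb{E}[\widetilde\chi^\lambda_\rho]$ by $1-|\rho|/n$ \cite[(2.5)]{Ho19}. Hence, if $j_n/n\to r\in[0,\infty)$, the distribution of $Z^{(n)}_{j_n}$ admits concentration at $\omega_r$. By Lemma~\ref{lem:hook}, $\Theta([Z^{(n)}_{j_n}]^{\sqrt n})\to F(r)$ in probability.

Jensen's inequality and Lemma~\ref{lem:hook} give $e^{\Theta-1}\leqq5+\frac23R_4$. The Kerov polynomial of degree three gives
\[
R_4(\m_{[\lambda]^{\sqrt n}})=n^{-1}\bigl\{(n-1)(n-2)\widetilde\chi^\lambda_{(3)}-1\bigr\},
\]
whose expectation is bounded uniformly in $n$ and in the number of steps. Therefore the functions $f_n(j)=\mathbb{E}[\Theta([Z^{(n)}_j]^{\sqrt n})]$ are uniformly bounded, and $f_n(j_n)\to F(r)$ whenever $j_n/n\to r$.

For $M=M^{(n)}_s$, the expectation in \eqref{eq:Hn} is $\mathbb{E}[f_n(\mathcal{N}_s)]$. If the mean is finite, then $\mathcal{N}_{tn}/n\to t/m$ almost surely. In the stable case $\tau_1+\dots+\tau_j$ is distributed as $j^{1/\alpha}\tau^{(\alpha)}$, so $\mathcal{N}_{tn^{1/\alpha}}/n\to(t/\tau^{(\alpha)})^\alpha$ in distribution. Both assertions follow.

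\subsection{Proof of Theorem~\ref{th:mean}}

(1) Let $\omega_0$ be rectangular and set $f=I-F$. By Proposition~\ref{prop:third}, $f''=I''+I'\geqq0$. Since $F$ vanishes at infinity, $\int_t^{t+1}f\to0$ as $t\to\infty$. A convex function with this property is nonnegative and nonincreasing. The inequalities $F\geqq0$, $f\geqq0$, $f'\leqq0$ and $f''\geqq0$ are exactly \eqref{eq:chain}.

A general $\omega_0\in\mathbb{D}_1$ is a uniform limit of rectangular elements of $\mathbb{D}_1$ that equal $|x|$ outside a common bounded interval. By \eqref{eq:flow}, \eqref{eq:content} and Lemma~\ref{lem:hook}, the corresponding functions $F$ converge pointwise on $[0,\infty)$. They are bounded by their values at $0$, so \eqref{eq:chain} passes to the limit.

(2) From $F\leqq-F'$ we get $F(t)\leqq e^{-t}F(0)$. For the reverse bound, let $\omega_0$ correspond to the rectangle $[0,L]\times[0,1/L]$, and let $L\to\infty$. Then $\Theta(\omega_0)\leqq2\log L+O(1)$. Since $(j+1)E_{\omega_0}[x^j]\sim L^j$, induction in \eqref{eq:content} gives $R_{j+2}(\m_{\omega_0})\sim L^j$, the nonlinear terms being $O(L^{j-2})$. With $c=e^{-t}$, \eqref{eq:flow} and \eqref{eq:content} now yield
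\[
E_{\omega_t}[(x/L)^j]\longrightarrow\frac{c^{j+1}}{j+1},\qquad j\geqq1 .
\]
Thus the distribution of $x/L$ tends to $(1-c)\delta_0+1_{[0,c]}(x)dx$. For $0<\epsilon<c$, \eqref{eq:hook} and the first two bounds of Lemma~\ref{lem:hook} give
\[
\Theta(\omega_t)\geqq-3+2\bigl(c-\epsilon-o(1)\bigr)\log(\epsilon L).
\]
Hence $\liminf_{L\to\infty}\Theta(\omega_t)/\Theta(\omega_0)\geqq c$.

(3) Take $K=3$ in Proposition~\ref{prop:sing}~(i) and differentiate three times. This gives the expansion with $C=-6P(0)$. Together with Proposition~\ref{prop:third} and part (1), it completes the proof.

\subsection{Proof of Theorem~\ref{th:stable}}

(1) By Theorem~\ref{th:mean} and P\'olya's criterion, $F(|x|)=\int e^{i\xi x}\gamma(d\xi)$ for a finite positive measure $\gamma$. The variable $(t/\tau^{(1/2)})^{1/2}$ is distributed as the absolute value of a centered Gaussian of variance $2t$. Therefore
\[
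F_{1/2}(t)=\int e^{-t\xi^2}\gamma(d\xi),
\]
which is completely monotone. For $\alpha<1/2$, a comparison of Laplace transforms shows that $\tau^{(\alpha)}$ is distributed as $\tau^{(2\alpha)}(\tau^{(1/2)})^{1/(2\alpha)}$ with independent factors. So $F_\alpha(t)=\mathbb{E}[F_{1/2}((t/\tau^{(2\alpha)})^{2\alpha})]$ is a mixture of the completely monotone functions $\exp(-ct^{2\alpha})$, $c\geqq0$.

(3) By Theorem~\ref{th:mean} and Williamson's theorem, $F$ is a positive mixture of dilations of $f(t)=(1-t)_+^2$. Hence $\ord F_\alpha\geqq\ord f_\alpha$. The function
\[
-\frac d{dt}f(t^\alpha)=2\alpha t^{\alpha-1}(1-t^\alpha)_+
\]
is nonnegative, nonincreasing and convex, being a product of such functions. Thus $\ord f_\alpha\geqq3$. The Mellin transform of $-f'$ is $2/(s(s+1))$. So Proposition~\ref{prop:mellin} applies to $f$ with $d=1$ and gives the uniform lower bound.

(2) As $\alpha\uparrow1$, $\tau^{(\alpha)}\to1$ in probability, so $F_\alpha\to F$ pointwise and boundedly. If $\ord F_\alpha\geqq4$ along a sequence, then $\ord F\geqq4$, contrary to Theorem~\ref{th:mean}~(3).

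It remains to verify the assumptions of Proposition~\ref{prop:mellin} with $d=3$. The sign, monotonicity and convexity of $I$ follow from \eqref{eq:chain}. Split $\widetilde I(s)=\int_{\mathbb{R}}I(e^v)e^{sv}dv$ by a smooth partition of unity, and use Proposition~\ref{prop:sing} on each piece.

Near $v=-\infty$, $I(e^v)$ is $-2v+B(0)$ plus a function which, with all its derivatives, is $O(|v|e^{v/2})$. With the cutoff $\chi$, the linear part contributes
\[
s^{-2}\int\bigl\{\chi(v)(-2v+B(0))\bigr\}''e^{sv}dv ,
\]
where the second derivative is smooth, compactly supported and of integral $2$. This produces the pole, with leading term $2s^{-2}$. The remainder is holomorphic for $\re s>-1/2$, and all the other pieces are entire. The pieces at $\pm\infty$ decay faster than any power of $y$, by integration by parts.

Near $v_j=\log t_j$, we have $I(e^{v_j+v})=v^3P_j(v)\log|v|$ up to a $C^5$ function, with a polynomial $P_j$ and $P_j(0)\ne0$. The Fourier transform of $v^3\log|v|$ equals $6\pi iy^{-4}$ for $y>0$. Hence, for $\chi\in C_c^\infty(\mathbb{R})$,
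\[
\int\chi(v)v^3\log|v|\,e^{iyv}dv=6\pi i\chi(0)y^{-4}+O(y^{-5}).
\]
This gives \eqref{eq:decay} with $d=3$ and $A_j=6\pi iP_j(0)$, and completes the proof.

\section{Technical details}

Until the end of Subsection~\ref{ss:sing}, $\omega_0$ is rectangular, with valleys $x_i$ and peaks $y_j$. We call these points corners. There are at least three of them. Let $G_t$ be the Stieltjes transform of $\m_{\omega_t}$. By interlacing,
\[
G_0(w)=\frac{\prod_j(w-y_j)}{\prod_i(w-x_i)}=\sum_i\frac{\mu_i}{w-x_i},\qquad
\frac1{G_0(w)}=w-\sum_j\frac{\nu_j}{w-y_j}
\]
with $\mu_i,\nu_j>0$. Both $\sum\mu_i$ and $\sum\nu_j$ equal $1$, the latter being the variance of $\m_{\omega_0}$. Set
\begin{align*}
Z_t(w)&=w+(e^t-1)G_0(w)+\frac{e^{-t}-1}{G_0(w)}
=e^{-t}\Bigl\{w+\int\frac{\kappa_t(dx)}{w-x}\Bigr\},\\
\kappa_t&=(e^t-1)\Bigl(e^t\sum_i\mu_i\delta_{x_i}+\sum_j\nu_j\delta_{y_j}\Bigr),\qquad
S(t,w)=\int\frac{\kappa_t(dx)}{|w-x|^2}.
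\end{align*}
Let $\mathcal{C}$ be the complex plane with the corners removed, and write $w=\xi+i\eta$. For $w\in\mathcal{C}$, $S(t,w)$ increases from $0$ to $\infty$ with $\partial_tS>0$. Hence $S(T(w),w)=1$ defines a real analytic function $T>0$ on $\mathcal{C}$. It is even in $\eta$, tends to $0$ at the corners, and tends to $\infty$ at infinity.

We have $T_\eta>0$ for $\eta>0$, so the critical points of $T$ are real. On the real axis $S_{\xi\xi}>0>S_{\eta\eta}$, so each critical point is a nondegenerate saddle with $T_{\xi\xi}<0<T_{\eta\eta}$. It follows that there is exactly one between any two consecutive corners, and no other. We denote the distinct critical values by $t_j$, and set $C_t=\{w\in\mathbb{C}^+\,|\,T(w)=t\}$.

\begin{lemma}\label{lem:char}
The function $\log G_t(z)=u-i\theta$, with $0\leqq\theta\leqq\pi$, extends continuously to $t>0$, $\im z\geqq0$. On the real axis $\theta=\pi(1-\omega_t')/2$, and in the sense of distributions
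\begin{equation}\label{eq:pde}
\partial_tu=1-2(\cosh u\cos\theta)_x,\qquad\partial_t\theta=-2(\sinh u\sin\theta)_x .
\end{equation}
The map $w\mapsto(t,x)=(T(w),Z_{T(w)}(w))$ is a diffeomorphism from $\mathbb{C}^+$ onto $\mathcal{L}=\{(t,x)\,|\,0<\theta<\pi\}$. Under this map,
\begin{equation}\label{eq:param}
u-i\theta=T(w)+\log G_0(w),\qquad |Z_t'(w)|=2Q|\nabla T(w)|,\quad\text{where } Q=\cosh u\sin\theta .
\end{equation}
\end{lemma}
\textbf{Proof} \
The inverse function of $G_t$ near infinity is
\[
g^{-1}+g+\sum_{k\geqq2}R_{k+1}(\m_{\omega_0})(e^{-t}g)^k .
\]
Substituting $g=e^tG_0(w)$ gives, for large $w$,
\begin{equation}\label{eq:subord}
G_t(Z_t(w))=e^tG_0(w).
\end{equation}
By Biane's lemma, $Z_t$ maps $\{\eta>0,\,T>t\}$ conformally onto $\mathbb{C}^+$. It maps the closure $\{\eta\geqq0,\,T\geqq t\}$ homeomorphically onto the closed half-plane. Thus \eqref{eq:subord} continues to this closed set, on which $G_0$ has no zero or pole.

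If $(t_n,z_n)\to(t,z)$, the points $Z_{t_n}^{-1}(z_n)$ stay in a compact subset of $\mathcal{C}$, and their only possible limit point is $Z_t^{-1}(z)$. This proves joint continuity. The formula for $\theta$ is the boundary value of the imaginary part of \eqref{eq:markov}.

Put $f=\log G_t(z)$. At $z=Z_t(w)$ we have $\partial_tZ_t(w)=2\sinh f$. So differentiating \eqref{eq:subord} gives $\partial_tf=1-2\partial_z\cosh f$ on $\mathbb{C}^+$, which is the equation found in \cite{Ho15}. Its boundary value is \eqref{eq:pde}.

Finally, $\im Z_t(w)=e^{-t}\eta(1-S(t,w))$ vanishes at $t=T(w)$, and there $\partial_t\im Z_t=-2Q$. Differentiating in $w$ gives $\nabla\im Z_t=2Q\nabla T$, hence \eqref{eq:param}. In particular $Z_t'\neq0$ on $C_t$, so the map in the statement is a local diffeomorphism. It is a bijection onto $\mathcal{L}$ by Biane's lemma, since $G_0(w)$ is real exactly when $w$ is real.
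\hfill$\blacksquare$

\medskip

The real points with $T\geqq t$ between two consecutive corners are mapped by $Z_t$ onto an interval where $\omega_t'=\pm1$. So the $t_j$ are the times at which the flat sides disappear. The next lemma is a form of the classical logarithmic singularity of a level integral at a saddle.

\begin{lemma}\label{lem:saddle}
Let $g$ be real analytic on $\mathcal{C}$ and even in $\eta$. Then
\[
J_g(t)=\int_{C_t}\eta^2g(w)\frac{|dw|}{|\nabla T|}
\]
is $C^\infty$ for $t\notin\{t_j\}$. For each $j$ and $K$ there is a polynomial $P$ such that $J_g(t_j+\epsilon)-\epsilon P(\epsilon)\log|\epsilon|$ extends to a $C^K$ function near $0$. Moreover
\[
P(0)=-\sum_{w_*}c(w_*)g(w_*),
\]
where $w_*$ runs over the saddles at level $t_j$, and the constants $c(w_*)>0$ do not depend on $g$. In particular, $J_g$ extends continuously to $(0,\infty)$.
\end{lemma}
\textbf{Proof} \
By symmetry, $J_g$ is half the integral over the whole compact level curve in $\mathcal{C}$. The part away from the saddles is therefore smooth in $t$. Near a saddle $w_*$, write $T=T(\xi)+\eta^2T_1(\xi,\eta)$ with $T_1>0$, and take the analytic coordinates
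\[
p=\operatorname{sgn}(\xi-w_*)\sqrt{t_j-T(\xi)},\qquad q=\eta\sqrt{T_1}.
\]
Then $T-t_j=q^2-p^2$ and $\eta^2g\,d\xi d\eta=q^2g_1\,dpdq$. Here $g_1$ is analytic and even in $q$, and $g_1(0)$ is a fixed positive multiple of $g(w_*)$. With an even cutoff $\chi$ equal to $1$ near $0$, the contribution of $w_*$ is
\[
\frac12\int\chi(p)\,q\,g_1(p,q)\,dp,\qquad q=(p^2+\epsilon)_+^{1/2}.
\]
We may replace $g_1$ by its even part in $p$, which is an analytic function of $(q^2,\epsilon)$. Expand it in powers of $q^2$ with a remainder divisible by $q^{2K}$. The remainder contributes a $C^K$ function of $\epsilon$. The other terms are smooth multiples of $\int\chi(p)(p^2+\epsilon)_+^{k+1/2}dp$. The $(k+1)$th derivative of this integral is $(k+\frac12)\cdots\frac12$ times
\[
\int_{\{p^2+\epsilon>0\}}\frac{\chi(p)\,dp}{\sqrt{p^2+\epsilon}}=-\log|\epsilon|+(\text{a smooth function}).
\]
This gives the stated form. Only $k=0$ contributes to $\epsilon\log|\epsilon|$, with coefficient $-g_1(0)/4$.
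\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:third}}

\paragraph{The first derivative}
Let $\vartheta_t=(1-\omega_t')/2=1_{(-\infty,0)}-\sigma_{\omega_t}'$, and set
\[
V_t(x)=\int\bigl(1_{\{y<x\}}-\vartheta_t(y)\bigr)\log|x-y|\,dy
=x\log|x|-x+\int\sigma_{\omega_t}'(y)\log|x-y|\,dy .
\]
The real part of \eqref{eq:markov} gives $V_t'=-u(t,\cdot)$. Since \eqref{eq:theta} is quadratic in $\vartheta$, we have the exact identity
\[
F(t)-F(s)=\int(\vartheta_t-\vartheta_s)(V_t+V_s)\,dx
=-\frac12\int(\omega_t-\omega_s)\bigl(u(t,x)+u(s,x)\bigr)dx .
\]
Integrating the second equation of \eqref{eq:pde} in $x$ yields
\begin{equation}\label{eq:velocity}
\partial_t\omega_t=\frac4\pi\sinh u\sin\theta ,
\end{equation}
because both sides vanish for large $|x|$, locally uniformly in $t$. Therefore $F$ is $C^1$ and
\begin{equation}\label{eq:I}
I(t)=\frac4\pi\int u\sinh u\sin\theta\,dx .
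\end{equation}

\paragraph{Two differentiation rules}
From now on, $x$ is integrated over the section of $\mathcal{L}$ at time $t$, a finite union of bounded intervals. For a real analytic function $k(u)$, set
\[
[k]=\frac1\pi\int k(u)\sin\theta\,dx,\qquad
\langle k\rangle=-\frac2\pi\int k(u)\sin^2\theta\;\theta_x\,dx .
\]
The density of $\m_{\omega_t}$ is $e^u\sin\theta/\pi$, so $[e^u]=1$. Conservation of area and \eqref{eq:velocity} give $[\sinh u]=0$. Also, $\theta$ runs continuously from $\pi$ to $0$. Hence
\begin{equation}\label{eq:null}
[\sinh u]=0,\qquad[\cosh u]=\langle1\rangle=1 .
\end{equation}
We claim that
\begin{align}
\frac d{dt}[k]&=[k']-\langle k'\cosh u-k\sinh u\rangle,\label{eq:rule1}\\
\frac d{dt}\langle k\rangle&=\langle k'\rangle-\frac4\pi\int k'(u)\,Q\sin^2\theta\,(u_x^2+\theta_x^2)\,dx.\label{eq:rule2}
\end{align}

By \eqref{eq:param}, the quantities $[k]$, $\langle k\rangle$ and the integral in \eqref{eq:rule2} are of the form $J_g$, with $\eta^2g$ equal respectively to
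\begin{equation}\label{eq:g}
\frac2\pi kQ\sin\theta\,|\nabla T|^2,\qquad
-\frac2\pi k\sin^2\theta\,(\theta_\xi T_\eta-\theta_\eta T_\xi),\qquad
\frac12k'\sin^2\theta\,\Bigl|\frac{G_0'}{G_0}\Bigr|^2 .
\end{equation}
Here $\sin\theta=-\im G_0/|G_0|$ is analytic and odd in $\eta$, and each $g$ is even. So all these quantities extend continuously in $t$, by Lemma~\ref{lem:saddle}.

Consider the $1$-forms
\[
\beta_1=k\sin\theta\,dx-k\sinh u\sin2\theta\,dt,\qquad\beta_2=k\sin^2\theta\,d\theta .
\]
As forms in $w$, they are smooth up to the real axis away from the corners, and they vanish on it. On $\mathcal{L}$ the equations \eqref{eq:pde} hold classically, and they give
\begin{align*}
d\beta_1&=\bigl\{k'\sin\theta+2(k'\cosh u-k\sinh u)\sin^2\theta\;\theta_x\bigr\}\,dt\wedge dx,\\
d\beta_2&=k'\sin^2\theta\,\bigl\{\theta_x+2Q(u_x^2+\theta_x^2)\bigr\}\,dt\wedge dx .
\end{align*}
Apply Stokes' theorem on the compact set $\{\eta\geqq0,\ s\leqq T\leqq t\}$, with $s$ and $t$ noncritical. This gives \eqref{eq:rule1} and \eqref{eq:rule2} in integrated form. By continuity they hold for all $t>0$.

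\paragraph{The third derivative}
We have $I=4[u\sinh u]$. By \eqref{eq:rule1} and \eqref{eq:null},
\[
\tfrac14(I'+I)=[ue^u]-\langle u+\sinh u\cosh u\rangle .
\]
Hence $I$ is $C^2$. Differentiating again and adding $[\cosh u]-\langle1\rangle=0$, we get
\begin{multline}\label{eq:I2}
\tfrac14(I''+I')=\bigl[(1+u)e^u+\cosh u\bigr]-\bigl\langle1+u+e^u\cosh u+2\cosh^2u\bigr\rangle\\
+\frac8\pi\int Q^3(u_x^2+\theta_x^2)\,dx .
\end{multline}
Put
\[
p=-2Q\theta_x,\qquad q=2Qu_x,\qquad b=\tanh u,\qquad\ell=u(1+b)+b .
\]
With respect to the measure $Q\,dx/\pi$, the integrand of $[k]$ is $k/\cosh u$ and that of $\langle k\rangle$ is $kp/\cosh^2u$. So the integrand of \eqref{eq:I2} is
\begin{multline*}
(2+\ell)-\bigl(4+(1-b)\ell\bigr)p+2p^2+2q^2\\
=2q^2+2\Bigl(p-1-\frac{(1-b)\ell}4\Bigr)^2+b\ell-\frac{(1-b)^2\ell^2}8 .
\end{multline*}
The last two terms vanish at $u=0$. For $u\ne0$ we have $b\ell>0$ and
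\[
(1-b)^2\frac\ell b=(1-b)^2+(1-b)\frac u{\sinh u\cosh u}\leqq4+2=6 .
\]
Thus the last two terms add up to at least $b\ell/4$, and $I''+I'\geqq0$. This proves Proposition~\ref{prop:third}.

\subsection{Proof of Proposition~\ref{prop:sing}}\label{ss:sing}

(i) By \eqref{eq:I2}, $I''+I'=J_g$, where $g$ is a sum of terms of the three kinds in \eqref{eq:g}. The first two kinds vanish at a saddle, since $\nabla T=0$ there. At a real point $\sin^2\theta/\eta^2$ equals $(G_0'/G_0)^2$, and $G_0'<0$. Hence at every saddle
\[
g(w_*)=\frac{16}\pi\cosh^2u\,\Bigl(\frac{G_0'(w_*)}{G_0(w_*)}\Bigr)^4>0 .
\]
By Lemma~\ref{lem:saddle}, $I''+I'$ is smooth off $\{t_j\}$. At $t=t_j+\epsilon$ it equals $\epsilon P_1(\epsilon)\log|\epsilon|$ up to a $C^K$ function, with $P_1(0)<0$. Multiply by $e^t$, integrate, multiply by $e^{-t}$, and integrate again. By Taylor's formula we obtain (i), with $P(0)=P_1(0)/6$.

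(ii) For small $t$, $C_t$ consists of one small arc around each corner. At a valley, write $w=x_i+re^{i\phi}$ with $0\leqq\phi\leqq\pi$. We have $r^2S=tS_1(t,w)$, where $S_1$ is smooth and $S_1(0,x_i)=\mu_i$. By the implicit function theorem, $r/\sqrt t$ is smooth in $(\sqrt t,\phi)$ on the arc, with value $\sqrt{\mu_i}$ at $t=0$.

Therefore $\sqrt t\,e^tG_0(w)$ and $(Z_t(w)-x_i)/\sqrt t$ are smooth in $(\sqrt t,\phi)$. Their values at $t=0$ are $\sqrt{\mu_i}\,e^{-i\phi}$ and $2\sqrt{\mu_i}\cos\phi$. It follows that $u-\frac12\log(1/t)$ and $-\sinh u\sin\theta\,\partial x/\partial\phi$ are smooth, the latter with value $\mu_i\sin^2\phi$ at $t=0$. So the arc contributes to \eqref{eq:I} a term of the required form, with leading part $\mu_i\log(1/t)$.

At a peak the same computation applies to $1/G_0$ and $-u$, and gives $\nu_j\log(1/t)$. Thus $A(0)=\sum\mu_i+\sum\nu_j=2$.

(iii) For large $t$, put $c=e^{-t}$ and $w=e^{i\phi}/r$. Then $c^2S=r^2S_2(c,r,\phi)$, where $S_2$ is smooth and $S_2(0,0,\phi)=1$. On $C_t$, the ratio $r/c$ is therefore smooth in $(c,\phi)$, with value $1$ at $c=0$. The functions $e^tG_0(w)$ and $Z_t(w)$ are smooth as well, with values $e^{-i\phi}$ and $2\cos\phi$. In particular $u=0$ at $c=0$, and (iii) follows from \eqref{eq:I}. This proves Proposition~\ref{prop:sing}.

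\subsection{Proof of Proposition~\ref{prop:mellin}}

\paragraph{A positivity criterion}
Write $\zeta=a+iy$. For an integer $N\geqq4$, set $\Lambda=\Lambda_0W$, where
\[
\Lambda_0(\zeta)=\frac{\widetilde I(\zeta+1)}{2\varGamma(\zeta+1)\cos(\pi\zeta/2)},\qquad
W(\zeta)=\frac{\sin\pi\alpha\zeta}{\sin(\pi\zeta/2)}\,
\frac{\varGamma(N+\alpha\zeta)}{\varGamma(N)N^{\alpha\zeta}} .
\]
In the strip $|a|\leqq5/4$, $W$ is holomorphic and $\Lambda_0$ has poles only at $\pm1$. The moment formula for $\tau^{(\alpha)}$ and the reflection formula give, for $0<a<1$,
\[
\widetilde{F_\alpha}(\alpha\zeta)
=\frac{\widetilde I(\zeta+1)}{\alpha\zeta}\,\frac{\varGamma(1-\zeta)}{\varGamma(1-\alpha\zeta)}
=\frac{\varGamma(\alpha\zeta)\varGamma(N)}{\varGamma(N+\alpha\zeta)}\,\frac{N^{\alpha\zeta}}\alpha\,\Lambda(\zeta).
\]
The Mellin transform of $(1-t/r)_+^{N-1}$ is $r^s\varGamma(s)\varGamma(N)/\varGamma(N+s)$. Substitute $e^v=(r/N)^\alpha$. By Williamson's theorem and uniqueness of Mellin transforms, $\ord F_\alpha\geqq N$ holds if and only if
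\begin{equation}\label{eq:crit}
\Lambda(\zeta)=\int_{\mathbb{R}}e^{\zeta v}\rho(dv)\quad(0<a<1)\qquad\text{for some positive measure }\rho .
\end{equation}

The factor $\Lambda_0$ alone has such a representation, with density
\[
\rho_0(v)=\frac1\pi\int_0^\infty I(t)\sin(te^{-v})\,dt .
\]
This follows from Fubini's theorem and $\int_0^\infty x^{-\zeta-1}\sin x\,dx=\pi/\{2\varGamma(\zeta+1)\cos(\pi\zeta/2)\}$. Since $I$ is convex and tends to $0$, it is strictly decreasing wherever it is positive. Pairing consecutive half-periods of the sine shows that $\rho_0>0$ everywhere.

\paragraph{Sizes of the two factors}
By \eqref{eq:decay} and Stirling's formula, for $|a|\leqq5/4$ and $y\geqq1$,
\begin{equation}\label{eq:L0}
\Lambda_0(a+iy)=y^{-d-a-3/2}e^{i(y-y\log y)}\Bigl\{\sum_jB_j(a)t_j^{\,iy}+O(y^{-1})\Bigr\},\qquad B_j(a)\ne0 .
\end{equation}
Negative $y$ is covered by complex conjugation. In the same range, \eqref{eq:gamma} gives absolute constants $c,C>0$ such that
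\begin{equation}\label{eq:W}
c\exp\Bigl(\pi\delta y-\frac{\alpha^2y^2}{2(N-3)}\Bigr)\leqq|W|\leqq
C\exp\Bigl(\pi\delta y-\frac y4\arctan\frac y{2N+4}\Bigr).
\end{equation}
The logarithmic derivative satisfies
\begin{align}
\frac{W'}W&=\pi\alpha\cot\pi\alpha\zeta-\frac\pi2\cot\frac{\pi\zeta}2
+\alpha\Bigl(\frac{\varGamma'}\varGamma(N+\alpha\zeta)-\log N\Bigr)\notag\\
&=O\bigl(\delta+e^{-y}+y/N\bigr).\label{eq:dW}
\end{align}

Suppose $\ord F_\alpha=\infty$ for some $\alpha>1/2$. Then \eqref{eq:crit} gives $|\Lambda(\frac12+iy)|\leqq\Lambda(\frac12)$ for all $N$. Letting $N\to\infty$, we get $\Lambda_0(\frac12+iy)=O(e^{-\pi\delta y})$. This contradicts \eqref{eq:L0}, since a nonzero trigonometric sum has positive mean square. Hence the order is finite.

For the asymptotic formula, fix $\kappa>0$ and let $\delta\downarrow0$ with
\[
L=\log\frac1\delta,\qquad N=\Bigl\lfloor\frac{\kappa L}{2\pi^2\delta^2}\Bigr\rfloor .
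\]
Then $W\to1$ locally uniformly in the strip. We show that, for small $\delta$, \eqref{eq:crit} fails if $\kappa>d$ and holds if $\kappa<d$.

\paragraph{The case $\kappa>d$}
Suppose \eqref{eq:crit} holds along a sequence $\delta\downarrow0$. Since $\Lambda$ is holomorphic for $|a|<1$, Landau's theorem extends \eqref{eq:crit} to this whole strip. Fix $a=-1+\epsilon$ with $0<\epsilon<\min(1,\kappa-d)$. Then $|\Lambda(a+iy)|^2$ is the Fourier transform of a finite positive measure. The function $k(y)=(1-\delta|y|)_+$ has a nonnegative Fourier transform. Fubini's theorem therefore gives, as in Wiener's lemma on positive Fourier coefficients,
\begin{equation}\label{eq:wiener}
\int k(y-y_0)|\Lambda(a+iy)|^2dy\leqq\int k(y)|\Lambda(a+iy)|^2dy,\qquad y_0\in\mathbb{R}.
\end{equation}
The right hand side stays bounded, because $W$ is bounded for $|y|\leqq1/\delta$ and $\Lambda_0(a+iy)$ is square integrable.

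Take $y_0=4\pi\delta N$, which is of order $L/\delta$. On the support of $k(y-y_0)$ we have $y\sim y_0$, so \eqref{eq:W} gives
\[
|W|\geqq c\exp\bigl((2\pi^2+o(1))\delta^2N\bigr)=\delta^{-\kappa+o(1)} .
\]
Since the $t_j$ are distinct,
\[
\delta\int k(y-y_0)\Bigl|\sum_jB_j(a)t_j^{\,iy}\Bigr|^2dy\longrightarrow\sum_j|B_j(a)|^2>0 .
\]
By \eqref{eq:L0}, the left hand side of \eqref{eq:wiener} is thus at least
\[
\delta^{-1}\,y_0^{-2d-1-2\epsilon}\,\delta^{-2\kappa+o(1)}=\delta^{-2(\kappa-d-\epsilon)+o(1)} .
\]
This tends to infinity, a contradiction.

\paragraph{The case $\kappa<d$}
Fix $0<\epsilon<1/4$ with $\kappa+3\epsilon<d$. We first claim that, uniformly in small $\delta$,
\begin{equation}\label{eq:poly}
|W|+y|W'|\leqq Cy^{\kappa+\epsilon},\qquad y\geqq1,\quad|a|\leqq5/4 .
\end{equation}
Since $N\geqq\delta^{-2}$, \eqref{eq:dW} bounds the left hand side by $C(1+\delta y)^2|W|$. We apply the upper bound of \eqref{eq:W} in three ranges.

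\begin{itemize}
\item For $y\leqq1/\delta$, the exponent is at most $\pi$, so the left hand side is bounded.
\item For $1/\delta\leqq y\leqq L^2/\delta$, we have $y/N\to0$. The exponent is at most
\[
\pi\delta y-(1-o(1))\frac{y^2}{8N}\leqq(2\pi^2+o(1))\delta^2N=(\kappa+o(1))L .
\]
The left hand side is then at most $CL^4\delta^{-\kappa-o(1)}\leqq Cy^{\kappa+\epsilon}$.
\item For $y\geqq L^2/\delta$, the arctangent is at least a constant multiple of $\delta L$. So the exponent is at most $-\delta y$, and the left hand side is again bounded.
\end{itemize}
This proves \eqref{eq:poly}.

On $[Y,2Y]$, the phase $y-y\log y+y\log t_j-yv$ has second derivative of modulus at least $1/(2Y)$, whatever $v$ is. Apply van der Corput's estimate to the main terms of \eqref{eq:L0}, and bound the error term by its absolute value. With \eqref{eq:poly} we obtain
\begin{equation}\label{eq:dyadic}
\Bigl|\int_Y^{2Y}\Lambda(a+iy)e^{-iyv}dy\Bigr|\leqq CY^{-d-a-1+\kappa+\epsilon}\leqq CY^{-\epsilon}
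\end{equation}
for $Y\geqq1$ and $|a|\leqq1+\epsilon$, uniformly in $v\in\mathbb{R}$ and in small $\delta$.

Define the real function
\[
\rho_\delta(v)=\frac1{2\pi i}\int_{\re\zeta=1/2}\Lambda(\zeta)e^{-\zeta v}d\zeta .
\]
Summing \eqref{eq:dyadic} over dyadic intervals shows that the tails of this integral are uniformly small for bounded $v$. Hence $\rho_\delta\to\rho_0$ locally uniformly.

For fixed $\delta$, $\Lambda$ decays exponentially in the strip, so we may move the contour to $a=\pm(1+\epsilon)$. By \eqref{eq:dyadic}, uniformly in small $\delta$,
\[
\rho_\delta(v)=\begin{cases}
e^{-v}\bigl\{c_\delta+O(e^{-\epsilon v})\bigr\},&v\geqq0,\\[2pt]
e^{v}\bigl\{P_\delta(|v|)+O(e^{\epsilon v})\bigr\},&v\leqq0 .
\end{cases}
\]
The constant $c_\delta=\widetilde I(2)W(1)/\pi$ comes from the pole at $1$ and has a positive limit. The polynomial $P_\delta$ comes from the pole at $-1$. If $\widetilde I(s)\sim bs^{-l}$ at $0$, then $\Lambda_0(\zeta)\sim(b/\pi)(\zeta+1)^{-l}$. So $P_\delta$ has degree $l-1$, its coefficients converge, and its leading coefficient tends to $b/(\pi(l-1)!)>0$.

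Consequently $\rho_\delta>0$ outside a compact interval that does not depend on small $\delta$. On that interval, $\rho_\delta>0$ for small $\delta$ because $\rho_0>0$. Fourier inversion now gives \eqref{eq:crit} with $\rho(dv)=\rho_\delta(v)dv$. This proves Proposition~\ref{prop:mellin}.

\subsection*{Remark}

The densities of the transition and cotransition measures of $\omega_t$ are $e^{u}\sin\theta/\pi$ and $e^{-u}\sin\theta/\pi$. So for rectangular $\omega_0$, \eqref{eq:I} says that the energy is dissipated at a rate equal to the symmetrized relative entropy of these two measures.

Our upper bounds on the order use the disappearance of a flat side. We have not determined $\ord F$ for convex initial shapes. Nor do we know whether the factor $1/3$ in Theorem~\ref{th:stable}~(3) can be raised.

\subsection*{Appendix}

\paragraph{Markov transform}
The Stieltjes transform $G(z)=\int(z-x)^{-1}\m_\omega(dx)$ of the transition measure is determined by
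\begin{equation}\label{eq:markov}
\log G(z)=-\log z+\int_{\mathbb{R}}\frac{\sigma_\omega'(x)}{x-z}\,dx,\qquad z\in\mathbb{C}^+ .
\end{equation}
See \cite{Ke03}. The inverse function of $G$ near infinity is $g^{-1}+\sum_{k\geqq0}R_{k+1}(\m_\omega)g^k$.

\paragraph{Biane's lemma}
Let $\kappa$ be a finite positive measure on $\mathbb{R}$. The map $w\mapsto w+\int(w-x)^{-1}\kappa(dx)$ is conformal from $\{w\in\mathbb{C}^+\,|\,\int|w-x|^{-2}\kappa(dx)<1\}$ onto $\mathbb{C}^+$, and it extends to a homeomorphism of the closures \cite{Bi97}.

\paragraph{Positive representations}
Let $f\geqq0$ be continuous on $[0,\infty)$ with $f(\infty)=0$. Williamson's theorem \cite{Wi56} states that, for $N\geqq2$, $\ord f\geqq N$ if and only if $f(t)=\int(1-t/r)_+^{N-1}\gamma(dr)$ for a positive measure $\gamma$ on $(0,\infty)$. P\'olya's criterion \cite{Fe71} states that, if $f$ is convex, then $f(|x|)$ is the Fourier transform of a finite positive measure. Landau's theorem \cite{Wi41} states that the Laplace transform of a positive measure is singular at each finite endpoint of its real interval of convergence.

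\paragraph{Van der Corput's estimate}
If $\Phi$ is real and smooth with $|\Phi''|\geqq\lambda>0$ on a compact interval, and $A$ is $C^1$ there, then $|\int Ae^{i\Phi}|\leqq C\lambda^{-1/2}(\sup|A|+\int|A'|)$ with an absolute constant $C$ \cite[Chapter~VIII]{St93}.

\paragraph{Gamma function}
The moments of the stable variable are $\mathbb{E}[(\tau^{(\alpha)})^s]=\varGamma(1-s/\alpha)/\varGamma(1-s)$ for $\re s<\alpha$. For $A>1$ and $B\geqq0$,
\begin{equation}\label{eq:gamma}
\exp\Bigl(-\frac{B^2}{2(A-1)}\Bigr)\leqq\frac{|\varGamma(A+iB)|}{\varGamma(A)}\leqq\exp\Bigl(-\frac B2\arctan\frac BA\Bigr).
\end{equation}
Indeed, $-2$ times the logarithm of the middle term is $\sum_{k\geqq0}\log(1+B^2/(A+k)^2)$. Use $x/(1+x)\leqq\log(1+x)\leqq x$ and compare the sum with an integral.

\end{document}
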